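# Strongly convergent projection algorithms with dynamic stepsize for constrained composite minimization without gradient bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $M$ convex functions over an intersection of closed convex sets in a Hilbert space, when the optimal value is known. Wu, Shi and Chen proved weak convergence of an incremental projection method whose stepsize uses a known bound on the gradients. We give a method for which such a bound need not exist. For arbitrary continuous convex components, and with no constraint qualification, its iterates converge in norm to the solution nearest to the starting point. Its memory does not grow, and its subproblems have at most six linear inequalities. The distances to the constraint sets are $o(1/n)$. The objective excess is $o(n^{-1/2})$, and it is $o(n^{-(1+3\nu)/2})$ if the gradients are $\nu$-Hölder near the limit. With random sampling, the factor $M$ in the objective complexity of accelerated Polyak methods is reduced to $O((M\ln 2M)^{2\nu/(1+3\nu)})$.

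**Keywords:** Composite minimization, projection algorithm, dynamic stepsize, strong convergence.

**2020 MSC:** 90C25, 65K05, 47J25.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in C:=\bigcap_{i=1}^N C_i} f(x)=\sum_{j=1}^M f_j(x),\tag{1.1}$$

where the $C_i$ are closed convex subsets of a real Hilbert space $H$ and the $f_j:H\to\mathbb R$ are continuous and convex. We assume that the solution set $S$ is nonempty and that the optimal value $f^*$ is known. We can evaluate each projection $P_{C_i}$, each $f_j$, and a fixed selection $f_j'(x)\in\partial f_j(x)$. Put $f'=\sum_jf_j'$, and fix weights $\beta_i>0$ with $\sum_i\beta_i=1$.

Following the incremental methods of [15], Yang and Xu [23] and Shi, Ansari, Wen and Yao [19] studied, for differentiable $f_j$, iterations of the form

$$x_{n,0}=x_n,\qquad x_{n,j}=x_n-\alpha_n\sum_{k=1}^jc_{k,j}\nabla f_k(x_{n,k-1}),\qquad x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}x_{n,M},\tag{1.2}$$

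with certain weights $c_{k,j}\in(0,1]$. Wu, Shi and Chen [22] equipped (1.2) with the Polyak-type stepsize

$$\alpha_n=\lambda_n\frac{f(x_n)-f^*}{5M^2L^2},\qquad 0<\underline\lambda\le\lambda_n\le\bar\lambda<2,$$

where $L$ bounds all the gradients that occur. Their main result [22, Theorem 3.2] is weak convergence to a point of $S$. No rate is stated.

That result tacitly needs $\alpha_n\ge0$. For example, take $M=L=\lambda_n=1$, $f(x)=x^2$, $C_1=[1,\infty)$, $C_2=\mathbb R$ and $\beta_1=1/11$. Then the infeasible point $-1/2$ is a fixed point of (1.2).

Stronger conclusions require a change of the iteration, because for $f_j\equiv0$ the scheme (1.2) is the method of averaged projections, whatever the stepsize. That method can fail to converge in norm [4]. It is also slow. For two equally weighted lines through $0\in\mathbb R^2$ at angles $\pm\gamma$, with $\sin^2\gamma=1/(2n)$ and $x_0=(R,0)$, it gives $\operatorname{dist}(x_n,C_i)=R\cos^{2n}\gamma\,\sin\gamma\ge R/\sqrt{8n}$.

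The closest other results are the following.

- *Norm convergence.* Haugazeau's construction [10, 2] makes subgradient projection methods converge in norm. The standard theorem assumes that subgradients are bounded on bounded sets. This can fail in infinite dimensions, as $x\mapsto\sum_{k\ge1}x_k^{2k}$ on $\ell^2$ shows. Bauschke, Chen and Wang [1] avoid the assumption by keeping all earlier half-spaces, so their subproblems grow without bound.
- *Rates for known $f^*$.* Deng, Lan and Lin [6, Theorem 2.1] accelerated the Polyak minorant method [7]. In $\mathbb R^d$ they bound the maximum of the objective and constraint residuals by $O(n^{-(1+3\nu)/2})$ for $\nu$-Hölder gradients. Every step evaluates all $M$ components.
- *Sampled components.* Stochastic Polyak stepsizes use component optimal values [14] or learn component targets [9]. Rodomanov, Jiang and Stich [17] obtain universal accelerated rates with variance reduction. They do not need $f^*$, but they need a bounded feasible set, its diameter, and the projection onto the whole set.

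To state our method, put

$$\varphi(x)=\tfrac12\sum_i\beta_i\operatorname{dist}^2(x,C_i),\qquad h=\max\{f-f^*,\varphi\},\qquad W(z)=\{w:\langle w-z,x_0-z\rangle\le0\}.$$

Then $h\ge0$, $S=\{h=0\}$ and $\nabla\varphi(x)=x-\sum_i\beta_iP_{C_i}x$. Let $h'(x)=f'(x)$ if $f(x)-f^*\ge\varphi(x)$, and $h'(x)=\nabla\varphi(x)$ otherwise. Polyak's step [16] for $h$ is

$$Tx=x-\frac{h(x)}{\|h'(x)\|^2}h'(x)\quad(x\notin S),\qquad Tx=x\quad(x\in S).$$

**Algorithm 1.1.**

**Step 0** (Initialization). Choose $x_0\in H$ and an integer $B\ge0$. Set $K=BM$, $z_0=a_0=q_0=x_0$, $\delta_0=1$ and $n=0$.

**Step 1** (Outer approximation). Put $\theta_n=3/(n+3)$, $J_nw=(1-\theta_n)x_n+\theta_nw$, and

$$F_j(w)=\frac{f_j(J_nw)-(1-\theta_n)f_j(x_n)}{\theta_n},\qquad \Phi(w)=\frac{\varphi(J_nw)-(1-\theta_n)\varphi(x_n)}{\theta_n}.$$

Write $F_j'(w)=f_j'(J_nw)$, $F=\sum_jF_j$ and $F'=\sum_jF_j'$. Let $Q_n$ consist of the points $w\in W(z_n)\cap W(a_n)$ such that

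$$\|w-q_n\|\le\|w-a_n\|,\quad F(z_n)+\langle F'(z_n),w-z_n\rangle\le f^*,\quad \Phi(z_n)+\langle\nabla\Phi(z_n),w-z_n\rangle\le0 .$$

Set $\bar z_n=P_{Q_n}x_0$. If $B=0$, set $z_{n+1}=u_n=\bar z_n$ and go to Step 4.

**Step 2** (Incremental cycle). Put $\ell_j^0(w)=F_j(\bar z_n)+\langle F_j'(\bar z_n),w-\bar z_n\rangle$. For $k=0,\dots,K$, let

$$\ell^k=\sum_j\ell_j^k,\qquad w_k=P_{Q_n\cap\{\ell^k\le f^*\}}x_0,$$

and let $t_k\ge0$ be a multiplier of the constraint $\ell^k\le f^*$, as in Lemma 2.1. If $k<K$, choose an index $j=j_k$ and compute

$$e_k=F_j(w_k)-\ell_j^k(w_k),\qquad v_k=F_j'(w_k)-\nabla\ell_j^k,\qquad \alpha_k=\min\Big\{t_k,\frac{e_k}{\|v_k\|^2}\Big\},\tag{1.3}$$

with $\alpha_k=t_k$ if $v_k=0$. Change only the $j$th affine function:

$$\ell_j^{k+1}(w)=\ell_j^k(w)+\frac{\alpha_k}{t_k}\big(e_k+\langle v_k,w-w_k\rangle\big).\tag{1.4}$$

No change is made if $t_k=0$.

**Step 3** (Selection). Choose $k_1,\dots,k_B\in\{0,\dots,K-1\}$. Let $u_n$ minimize $F$ over $\{\bar z_n,w_0,w_{k_1},\dots,w_{k_B}\}$. Set $z_{n+1}=w_K$.

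**Step 4** (Averaging). Set $x_{n+1}=J_nu_n$.

**Step 5** (Auxiliary step). If $h(q_n)\le\delta_n$, *restart* by setting $a_{n+1}=q_{n+1}=z_{n+1}$ and $\delta_{n+1}=\delta_n/2$. Otherwise set $a_{n+1}=a_n$, $q_{n+1}=Tq_n$ and $\delta_{n+1}=\delta_n$. Return to Step 1 with $n+1$ in place of $n$.

Ties and nonunique multipliers are resolved by any fixed rule. The set $Q_n$ is given by five linear inequalities. One iteration uses at most $2K+5M$ component evaluations, three projections onto each $C_i$, and $K+2$ projections onto polyhedra given by at most six inequalities. If $k_1,\dots,k_B$ are chosen in advance, $O(M)$ vectors are stored. For $B=0$, only $O(1)$ vectors are stored.

Our purpose is to strengthen [22, Theorem 3.2] in three ways.

1. Theorem 3.1 replaces weak convergence by norm convergence. It removes both differentiability and the gradient bound, without the growing memory of [1].
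2. Theorem 3.2 gives the same sequence accelerated rates, with $o$ in place of $O$ and under local hypotheses only.
3. Theorem 3.4 and Corollary 3.5 improve the objective term in the evaluation count of [6] by the factor $M^{(1+\nu)/(1+3\nu)}$, up to a logarithm of $M$.

Several ingredients are borrowed. The half-spaces $W(z)$ are Haugazeau's, and bisector cuts appear in [1]. Combining level cuts with Nesterov's averaging is due to Lan [12]; see also [5, 6]. Contracted functions such as $F_j$ are used in [8]. The update (1.4) is a level-constrained form of dual coordinate ascent [11, 18, 13], and [13] also places such an update inside an accelerated loop. What we add is Step 5, which gives norm convergence with fixed memory, and the control of the multipliers $t_k$ in Lemma 3.3, which makes (1.3) efficient without any constant other than $f^*$.

## 2. Preliminaries

Throughout,

$$x^*=P_Sx_0,\qquad R=\|x_0-x^*\|,\qquad D(w)=\|w-x_0\|^2,$$

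and $X_r$ is the closed ball of radius $r$ about $x_0$. Expanding $D(w)$ gives

$$w\in W(z)\iff\|w-z\|^2\le D(w)-D(z).\tag{2.1}$$

If $z=P_Ex_0$ for a closed convex set $E$, then $E\subset W(z)$.

We use the following standard facts [3]. A continuous convex function on $H$ is weakly lower semicontinuous, and its subdifferential is nonempty and bounded on some neighbourhood of each point. The function $\varphi$ is convex and $\nabla\varphi$ is $1$-Lipschitz.

Let $\nu\in[0,1]$ and $L>0$. We say that $(\mathrm H_\nu)$ holds on a set $X$ if

$$\|f_j'(x)-f_j'(y)\|\le L\|x-y\|^\nu\qquad(x,y\in X,\ x\ne y,\ 1\le j\le M).$$

By convexity, this implies

$$f_j(y)-f_j(x)-\langle f_j'(x),y-x\rangle\le\langle f_j'(y)-f_j'(x),y-x\rangle\le L\|y-x\|^{1+\nu}\qquad(x,y\in X).\tag{2.2}$$

Condition $(\mathrm H_0)$ always holds, for some $L$, on a neighbourhood of $x^*$.

**Lemma 2.1.** *Let $Q$ be given by finitely many continuous affine inequalities, and let $\ell$ be continuous and affine. Suppose that $E=Q\cap\{\ell\le f^*\}$ is nonempty, and put $\hat w=P_Ex_0$. There is a multiplier $t\ge0$, that is, a number with $t(\ell(\hat w)-f^*)=0$ and $\hat w=P_Q(x_0-t\nabla\ell)$. Every multiplier satisfies*

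$$D(w)+2t(\ell(w)-f^*)\ge D(\hat w)+\|w-\hat w\|^2\qquad(w\in Q).$$

*Proof.* Existence is the Karush–Kuhn–Tucker theorem for affine constraints, which needs no qualification. The left side minus the right side equals $2\langle w-\hat w,\hat w-x_0+t\nabla\ell\rangle$. This is nonnegative because $\hat w=P_Q(x_0-t\nabla\ell)$. ∎

The next lemma needs no bound on $h'$. Its use of a ball inside a sublevel set is a classical device for subgradient methods [20].

**Lemma 2.2.** *For $x\in H$ and $s\in S$, we have $\|Tx-s\|\le\|x-s\|$ and $\inf_{k\ge0}h(T^kx)=0$.*

*Proof.* Let $y\notin S$. Since $y$ does not minimize $h$, we have $h'(y)\ne0$. Put

$$g=\frac{h'(y)}{\|h'(y)\|},\qquad \sigma=\frac{h(y)}{\|h'(y)\|}=\|Ty-y\|,\qquad c=\langle g,y-s\rangle .$$

The subgradient inequality gives $c\ge\sigma$. Hence

$$\|Ty-s\|^2=\|y-s\|^2-2\sigma c+\sigma^2\le\|y-s\|^2-\sigma c,\tag{2.3}$$

which proves the first claim.

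Suppose that $h(T^kx)>\delta>0$ for all $k$. Choose $\rho>0$ so that $h\le\delta$ on the closed ball of radius $\rho$ about $s$. For $y=T^kx$ we then have $h(s+\rho g)<h(y)$, so the subgradient inequality gives $c>\rho$. By (2.3), $\sum_k\|T^{k+1}x-T^kx\|<\infty$.

Thus $T^kx$ converges in norm, and local boundedness at its limit gives $\Gamma:=\sup_k\|h'(T^kx)\|<\infty$. Every step then has length at least $\delta/\Gamma$, a contradiction. ∎

**Lemma 2.3.** *Let $p\in[1,2]$, $c\ge0$ and $A_n=n(n+1)(n+2)$. Suppose that $\gamma_n,d_n\ge0$, that $\sum_nd_n^2<\infty$, and that*

$$\gamma_{n+1}\le(1-\theta_n)\gamma_n+c(\theta_nd_n)^p\qquad(n\ge m).$$

*Then, for $n>m$,*

$$\gamma_n\le\frac{A_m}{A_n}\gamma_m+c\,3^p\Big(\sum_{k\ge m}d_k^2\Big)^{p/2}n^{1-3p/2}.$$

*Moreover, $\gamma_n=o(n^{1-3p/2})$.*

*Proof.* We have $A_{k+1}(1-\theta_k)=A_k$, and $A_{k+1}\theta_k^p=3^p(k+1)(k+2)(k+3)^{1-p}$ increases with $k$. Summation gives

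$$A_n\gamma_n\le A_m\gamma_m+cA_n\theta_{n-1}^p\sum_{k=m}^{n-1}d_k^p.$$

The bound follows from $\theta_{n-1}\le3/n$ and Hölder's inequality. It also holds for every larger starting index $m$. Multiply it by $n^{3p/2-1}\le n^2$, let $n\to\infty$, and then let $m\to\infty$. ∎

**Lemma 2.4.** *Algorithm 1.1 is well defined for every choice of indices. For all $n$, we have $S\subset W(z_n)$, $x_n\in X_R$ and $D(z_n)\le D(\bar z_n)\le D(u_n)\le D(z_{n+1})\le R^2$. With $d_n=(D(z_{n+1})-D(z_n))^{1/2}$,*

$$\|u_n-z_n\|\le d_n,\qquad\sum_nd_n^2\le R^2.\tag{2.4}$$

*In Step 2, each $\ell_j^k$ is a convex combination of linearizations of $F_j$ at points of $X_R$. Moreover, $D(\bar z_n)\le D(w_0)$ and*

$$D(w_{k+1})-D(w_k)\ge\alpha_ke_k\ge0,\tag{2.5}$$

$$2t_k(F(w)-f^*)\ge D(w_k)-D(w)\qquad(w\in Q_n).\tag{2.6}$$

*Proof.* We have $W(z_0)=H$. Assume that $S\subset W(z_m)$ for all $m\le n$. For some $m\le n$ we have $a_n=z_m$ and $q_n=T^{n-m}a_n$. Hence $S\subset W(a_n)$, and Lemma 2.2 gives $\|s-q_n\|\le\|s-a_n\|$ for $s\in S$.

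The functions $F_j$ and $\Phi$ are convex, and $F_j'(w)\in\partial F_j(w)$. Convexity of $f_j$ and $\varphi$ gives $F_j\le f_j$ and $\Phi\le\varphi$. It follows that $S\subset Q_n$. Thus $\bar z_n$ exists, lies in $X_R$, and satisfies $S\subset W(\bar z_n)$.

Suppose that each $\ell_j^k$ is a convex combination as stated, which is true for $k=0$. Then $\ell^k\le F\le f$, so $S\subset Q_n\cap\{\ell^k\le f^*\}$. Hence $w_k$ exists, lies in $X_R$, and satisfies $S\subset W(w_k)$. Also $e_k\ge0$ and $0\le\alpha_k\le t_k$. Therefore (1.4) is a convex combination of $\ell_j^k$ and the linearization of $F_j$ at $w_k$. This completes both inductions.

The inequality $D(\bar z_n)\le D(w_0)$ holds because $w_0\in Q_n$. Inequality (2.6) follows from Lemma 2.1 and $\ell^k\le F$. For (2.5), put $\Delta=w_{k+1}-w_k$. By (1.4) and Lemma 2.1,

$$\begin{aligned}D(w_{k+1})&\ge D(w_{k+1})+2t_k(\ell^{k+1}(w_{k+1})-f^*)\\&\ge D(w_k)+\|\Delta\|^2+2\alpha_k(e_k+\langle v_k,\Delta\rangle)\\&\ge D(w_k)+2\alpha_ke_k-\alpha_k^2\|v_k\|^2\ \ge\ D(w_k)+\alpha_ke_k.\end{aligned}$$

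Consequently $D(\bar z_n)\le D(u_n)\le D(z_{n+1})\le R^2$. Since $\bar z_n,u_n\in W(z_n)$, relation (2.1) gives $D(z_n)\le D(\bar z_n)$ and (2.4). Finally, $x_n$ is a convex combination of $x_0,u_0,\dots,u_{n-1}\in X_R$. ∎

## 3. Convergence analysis

### 3.1. Strong convergence without gradient bounds

**Theorem 3.1.** *Let the $f_j$ be continuous and convex, and let $S\ne\emptyset$. For every $B\ge0$ and every choice of indices, Algorithm 1.1 satisfies $\|x_n-P_Sx_0\|\to0$ and $f(x_n)\to f^*$.*

*Proof.* By Lemma 2.4, $D(z_n)$ increases to a limit $D_\infty\le R^2$. We show that $D_\infty=R^2$.

There are infinitely many restarts. Otherwise, for some $m$ and all $n\ge m$, we would have $q_n=T^{n-m}q_m$ and $h(q_n)>\delta_m$, contrary to Lemma 2.2.

Let $n_0<n_1<\cdots$ be the iterations at which a restart occurs. Then $h(q_{n_l})\le2^{-l}$, and $a_{n_l}=z_{n_{l-1}+1}$ for $l\ge1$. Since $z_{n_l+1}\in Q_{n_l}$, the definition of $Q_{n_l}$ and (2.1) give

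$$\|z_{n_l+1}-q_{n_l}\|^2\le\|z_{n_l+1}-a_{n_l}\|^2\le D(z_{n_l+1})-D(z_{n_{l-1}+1})\longrightarrow0.$$

Thus $\{q_{n_l}\}$ is bounded and $D(q_{n_l})\to D_\infty$. Let $\hat q$ be one of its weak cluster points. Weak lower semicontinuity gives $h(\hat q)=0$ and $D(\hat q)\le D_\infty$. So $\hat q\in S$, and $R^2\le D(\hat q)\le D_\infty$.

Since $x^*\in W(z_n)$, we obtain

$$\|z_n-x^*\|^2\le R^2-D(z_n)\longrightarrow0.$$

By (2.4), $u_n\to x^*$ as well. Step 4 gives $x_n=A_n^{-1}\sum_{k<n}(A_{k+1}-A_k)u_k$ for $n\ge1$. Since $A_0=0$ and $A_n$ increases to infinity, $x_n\to x^*$. Continuity gives $f(x_n)\to f^*$. ∎

### 3.2. Rates for arbitrary indices

The iterates may be infeasible, so we estimate infeasibility and the objective excess $(f(x_n)-f^*)_+$ separately.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the following statements hold.*

(i) *For $n\ge1$, $\big(\sum_i\beta_i\operatorname{dist}^2(x_n,C_i)\big)^{1/2}\le3R/n$, and the left side is $o(1/n)$.*

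(ii) *If $(\mathrm H_\nu)$ holds on some neighbourhood of $x^*$, then $(f(x_n)-f^*)_+=o(n^{-(1+3\nu)/2})$. In particular, $(f(x_n)-f^*)_+=o(n^{-1/2})$ always.*

(iii) *If $(\mathrm H_\nu)$ holds on $X_R$, then $f(x_n)-f^*\le ML(3R)^{1+\nu}n^{-(1+3\nu)/2}$ for $n\ge1$.*

*Proof.* Put $y_n=J_nz_n\in X_R$. Then $x_{n+1}-y_n=\theta_n(u_n-z_n)$ has norm at most $\theta_nd_n$. The point $u_n$ satisfies the last two inequalities defining $Q_n$. Multiplied by $\theta_n$, they read

$$f(y_n)+\langle f'(y_n),x_{n+1}-y_n\rangle\le(1-\theta_n)f(x_n)+\theta_nf^*,\tag{3.1}$$

$$\varphi(y_n)+\langle\nabla\varphi(y_n),x_{n+1}-y_n\rangle\le(1-\theta_n)\varphi(x_n).$$

Since $\nabla\varphi$ is $1$-Lipschitz, the second inequality gives

$$\varphi(x_{n+1})\le(1-\theta_n)\varphi(x_n)+\tfrac12(\theta_nd_n)^2.$$

Lemma 2.3 with $p=2$ and $m=0$, together with (2.4), proves (i).

If $y_n$ and $x_{n+1}$ lie in a set on which $(\mathrm H_\nu)$ holds, then (2.2) and (3.1) give

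$$(f(x_{n+1})-f^*)_+\le(1-\theta_n)(f(x_n)-f^*)_++ML(\theta_nd_n)^{1+\nu}.$$

In case (iii) this holds for all $n$. In case (ii) it holds for all large $n$, because $x_n$ and $z_n$, and hence $y_n$, converge to $x^*$ in norm. Lemma 2.3 with $p=1+\nu$ proves both statements. ∎

### 3.3. Rates for random indices

In this subsection, all indices in Steps 2 and 3 are drawn independently and uniformly. Only finitely many outcomes are possible up to any given iteration, so no measurability questions arise. We assume that $(\mathrm H_\nu)$ holds on $X_{3R}$ and that

$$K=BM\ge2,\qquad B\ge400\ln K.\tag{3.2}$$

The least such $B$ depends only on $M$ and is $O(\ln2M)$. We have not optimized the numerical constants.

Fix $n$, and let $\mathbb P_n$ and $\mathbb E_n$ denote probability and expectation conditional on the earlier iterations. Under this conditioning, $\bar z_n$ and $w_0$ are fixed. Write

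$$p=1+\nu,\quad \Lambda=L\theta_n^\nu,\quad G=F-f^*,\quad D_k=D(w_k),\quad b=(D(\bar z_n)-D(z_n))^{1/2}\le d_n.$$

Since $J_n$ maps $X_{3R}$ into itself, (2.2) gives

$$F_j(w')\le F_j(w)+\langle F_j'(w),w'-w\rangle+\Lambda\|w'-w\|^p\qquad(w,w'\in X_{3R}).\tag{3.3}$$

The point $\bar z_n\in W(z_n)$ satisfies the objective cut at $z_n$, and the point $w_0\in W(\bar z_n)$ satisfies $\ell^0(w_0)\le f^*$. Summing (3.3) over $j$ and using (2.1), we get

$$G(\bar z_n)\le M\Lambda b^p,\qquad G(w_0)\le M\Lambda\,(D_0-D(\bar z_n))^{p/2}.\tag{3.4}$$

The difficulty is that the cap $t_k$ in (1.3) may be very small. The next proof shows that a lower bound for it keeps doubling unless the best value of $G$ keeps halving.

**Lemma 3.3.** *For every $r>0$,*

$$\mathbb P_n\big(G(u_n)>2M\Lambda r^p\ \text{ and }\ 85\,d_n^2\le Kr^2\big)\le2K^{-6}.$$

*Proof.* Put $\omega=\Lambda r^p$ and $\tau=r^2/(4\omega)$.

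*(a) An initial bound for the multipliers.* We may assume that the event is nonempty. Then the fixed quantities satisfy $b^2\le Kr^2$ and $\min\{G(\bar z_n),G(w_0)\}>2M\omega$. By (3.4),

$$G(\bar z_n)\le KM\omega,\qquad D_0-D(\bar z_n)>r^2.$$

Taking $w=\bar z_n$ in (2.6) gives, for every outcome,

$$t_k\ge\frac{r^2}{2KM\omega}=\frac{2\tau}{KM}\qquad(0\le k\le K).\tag{3.5}$$

*(b) Progress in one step.* We claim that $e_k\ge\omega$ implies $\alpha_k\ge\min\{t_k,\tau\}$. This is clear if $v_k=0$. Otherwise put $j=j_k$ and $\rho=(e_k/\Lambda)^{1/p}\ge r$. By Lemma 2.4 and (3.3), $e_k\le\Lambda(2R)^p$. So $\rho\le2R$, and $w'=w_k-\rho v_k/\|v_k\|$ lies in $X_{3R}$. By (3.3),

$$0\le F_j(w')-\ell_j^k(w')\le e_k-\rho\|v_k\|+\Lambda\rho^p=2e_k-\rho\|v_k\|.$$

Therefore $e_k/\|v_k\|^2\ge\rho^2/(4e_k)=\rho^{2-p}/(4\Lambda)\ge\tau$, which proves the claim.

Define

$$U_k=\max\big\{2M\omega,\ \min\{G(\bar z_n),G(w_0),\dots,G(w_k)\}\big\},\qquad \xi_k=\begin{cases}\min\{1,2e_k/U_k\},&e_k\ge\omega,\\0,&e_k<\omega.\end{cases}$$

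The sequence $U_k$ is nonincreasing and lies in $[2M\omega,KM\omega]$. The claim and (2.5) give

$$D_{k+1}-D_k\ge\tfrac12\min\{t_k,\tau\}\,U_k\xi_k.\tag{3.6}$$

One of the points $w=\bar z_n,w_0,\dots,w_m$ has $G(w)\le U_m$, and all of them have $D(w)\le D_m$. Thus (2.6) gives

$$2t_kU_m\ge D_k-D_m\qquad(m\le k\le K).\tag{3.7}$$

*(c) A bound for $\sum\xi_k$ valid for every outcome.* Put $s_m=\min\{\tau,t_m,\dots,t_K\}$, which is nondecreasing in $m$. Since $0\le\xi_k\le1$, we can split $\{0,\dots,K-1\}$ into consecutive blocks on which $\sum\xi_k\in[16,17)$, followed by a possibly empty remainder on which $\sum\xi_k<16$.

At most $\log_2(K/2)$ blocks $\{m,\dots,m'-1\}$ satisfy $U_{m'}\le U_m/2$. On any other block we have $U_k>U_m/2$ throughout, so (3.6) gives

$$D_{m'}-D_m\ge4s_mU_m.$$

By (3.7), $t_k\ge2s_m$ for all $k\ge m'$, and hence $s_{m'}\ge\min\{\tau,2s_m\}$. In view of (3.5), at most $\log_2(KM)$ of these other blocks have $s_m<\tau$.

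Each remaining block has $s_m=\tau$ and increases $D_k$ by at least $8\tau M\omega=2Mr^2$. Since $D_K-D_0\le d_n^2$, there are at most $d_n^2/(2Mr^2)$ of them. Using $M\le K$, we conclude that

$$\sum_{k<K}\xi_k\le17\Big(\log_2\frac K2+\log_2(KM)+\frac{d_n^2}{2Mr^2}+1\Big)\le74\ln K+\frac{8.5\,d_n^2}{Mr^2}.\tag{3.8}$$

*(d) Sampling.* Call $k<K$ *bad* if $G(w_k)>2M\omega$, and let $Z$ be the number of bad indices. Put $e_{k,j}=F_j(w_k)-\ell_j^k(w_k)$. These numbers, the number $U_k$, and whether $k$ is bad are all determined by $j_0,\dots,j_{k-1}$.

Since $\ell^k(w_k)\le f^*$, we have $\sum_je_{k,j}\ge G(w_k)$. For bad $k$ it follows that

$$\sum_{j:\,e_{k,j}\ge\omega}e_{k,j}\ge G(w_k)-M\omega\ge\tfrac12G(w_k)\ge\tfrac12U_k.$$

Hence, for bad $k$,

$$\mathbb E_n[\xi_k\mid j_0,\dots,j_{k-1}]=\frac1M\sum_{j:\,e_{k,j}\ge\omega}\min\Big\{1,\frac{2e_{k,j}}{U_k}\Big\}\ge\frac1M.$$

On $[0,1]$ we have $\exp(-\xi)\le1-0.6\,\xi$. So the conditional expectation of $\exp(-\xi_k)$ is at most $\exp(-0.6/M)$ for bad $k$, and at most $1$ otherwise. Successive conditioning gives

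$$\mathbb E_n\exp\Big(\frac{0.6Z}{M}-\sum_{k<K}\xi_k\Big)\le1.$$

Suppose that $Z\ge K/2$ and $85d_n^2\le Kr^2$. By (3.8) and (3.2), the exponent is then at least

$$0.3B-0.1B-74\ln K\ge6\ln K.$$

By Markov's inequality, this case has probability at most $K^{-6}$.

If $Z<K/2$, then $G(u_n)>2M\omega$ requires all of $k_1,\dots,k_B$ to be bad. These indices are independent of Step 2, so this case has probability at most $2^{-B}\le K^{-6}$. ∎

**Theorem 3.4.** *Let the indices be independent and uniform, let (3.2) hold, and let $(\mathrm H_\nu)$ hold on $X_{3R}$. Then the conclusions of Theorems 3.1 and 3.2 hold for every outcome, and for $n\ge1$,*

$$\mathbb E\,(f(x_n)-f^*)_+\le341\,ML\Big(\frac{3R}{\sqrt K}\Big)^{1+\nu}n^{-(1+3\nu)/2}.$$

*Proof.* Only the displayed bound needs proof. We first show that

$$\mathbb E_n\,G(u_n)_+\le341\,M\Lambda K^{-p/2}\,\mathbb E_n\,d_n^p.\tag{3.9}$$

By Step 3 and (3.4), $G(u_n)\le M\Lambda b^p$ for every outcome. We may therefore assume that $b>0$.

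Apply Lemma 3.3 with $r_l^2=85\cdot2^lb^2/K$ for $l=1,\dots,\lceil\log_2K\rceil$. Outside an event $\mathcal N$ of probability at most $2\lceil\log_2K\rceil K^{-6}\le1/K$, we have, for all these $l$,

$$d_n^2\le2^lb^2\ \Longrightarrow\ G(u_n)\le2M\Lambda r_l^p.$$

Consider an outcome outside $\mathcal N$. If $d_n^2\le Kb^2$, take the least $l\ge1$ with $d_n^2\le2^lb^2$. Since $b\le d_n$, we have $2^lb^2\le2d_n^2$, and so

$$G(u_n)\le2M\Lambda(170\,d_n^2/K)^{p/2}\le340\,M\Lambda K^{-p/2}d_n^p.$$

If $d_n^2>Kb^2$, the same bound follows from $G(u_n)\le M\Lambda b^p$. The event $\mathcal N$ contributes at most $M\Lambda b^p/K\le M\Lambda K^{-p/2}\mathbb E_nd_n^p$ to the expectation. This proves (3.9).

By the definition of $F$,

$$f(x_{n+1})-f^*=(1-\theta_n)(f(x_n)-f^*)+\theta_nG(u_n).$$

Put $\gamma_n=\mathbb E(f(x_n)-f^*)_+$ and $\tilde d_n=(\mathbb Ed_n^2)^{1/2}$. Inequality (3.9), Jensen's inequality and $\theta_n\Lambda=L\theta_n^p$ give

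$$\gamma_{n+1}\le(1-\theta_n)\gamma_n+341\,MLK^{-p/2}(\theta_n\tilde d_n)^p.$$

By (2.4), $\sum_n\tilde d_n^2\le R^2$. Lemma 2.3 with $m=0$ completes the proof. ∎

**Corollary 3.5.** *In Theorem 3.4, take the least $B$ satisfying (3.2), so that $K=O(M\ln2M)$. For all $\varepsilon,\eta>0$, the algorithm reaches*

$$\frac1M\,\mathbb E(f(x_n)-f^*)_+\le\varepsilon,\qquad\sum_i\beta_i\operatorname{dist}^2(x_n,C_i)\le\eta^2$$

*after*

$$O\Big(K\Big(1+\frac R\eta\Big)+K^{\frac{2\nu}{1+3\nu}}\Big(\frac{LR^{1+\nu}}{\varepsilon}\Big)^{\frac2{1+3\nu}}\Big)\tag{3.10}$$

*component evaluations. The implied constant is absolute. The algorithm uses none of $L,\nu,R,\varepsilon,\eta$.*

*Proof.* By Theorems 3.2(i) and 3.4, it suffices that $n\ge\max\{1,3R/\eta\}$ and

$$n\ge\big(341L(3R)^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}K^{-(1+\nu)/(1+3\nu)}.$$

Each iteration uses at most $7K$ evaluations. ∎

**Remark 3.6.** The objective term obtained from [6, Theorem 2.1] is $M(LR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$. At the two endpoints, the comparison with (3.10) is as follows.

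| Components | Accelerated Polyak method [6] | Algorithm 1.1 |
|---|---|---|
| nonsmooth, $\nu=0$ | $M L^2R^2/\varepsilon^2$ | $L^2R^2/\varepsilon^2$ |
| smooth, $\nu=1$ | $M\sqrt{LR^2/\varepsilon}$ | $\sqrt{M\ln 2M}\,\sqrt{LR^2/\varepsilon}$ |

The smooth term is within a factor $O(\sqrt{\ln2M})$ of the lower bound $\Omega(M+\sqrt{MLR^2/\varepsilon})$ for randomized methods in the standard finite-sum model [21, Theorem 7]. The method of [17] avoids this logarithm, under the additional requirements listed in the introduction.

## 4. Conclusion

Knowledge of $f^*$ suffices to solve every solvable instance of (1.1) in norm, with fixed memory. No differentiability, gradient bound or regularity of the intersection is needed. The same sequence adapts to the smoothness of the components at accelerated rates, and the stepsize (1.3) makes random incremental steps reduce the dependence on $M$. Like [22, Theorem 3.2], all these results assume that $f^*$ is known. We do not know whether the logarithm in (3.2) can be removed.
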